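# CONTROLLED PROXIMAL METHODS FOR CONVEX CLASSES OF EQUILIBRIUM PROBLEMS WITH FEW SOLUTIONS AND ESTIMATES OF THE NUMBER OF STEPS

Claude

*Autonomous unpublished manuscript*

Suppose that a known class of normalized Lipschitz equilibrium problems in $\mathbb R^n$ is closed under mixtures, and that no member has more than $k$ $\delta$-equilibria at mutual distances at least $\rho\ge\delta$. It is shown that a $4\sqrt\rho$-equilibrium of any member can be found in $O(kn^2\ln(2/\delta))$ proximal steps, with no monotonicity assumption. For deterministic methods this order is exact in the worst case when $n\ge31$ and $\delta$ is small. Only calls to the problem are counted.

## 1. STATEMENT OF THE PROBLEM

Let $\Omega\subset\mathbb R^n$ be convex and compact, and let $\Phi(w,v)$, $w,v\in\Omega$, be convex in $w$. An equilibrium is a fixed point of the extremal mapping:

$$v^*\in\operatorname{Argmin}\{\Phi(w,v^*):w\in\Omega\}.\tag{1.1}$$

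Put
$$\Delta_\Phi(w,v)=\Phi(v,v)-\Phi(w,v),\qquad G_\Phi(v)=\max_{w\in\Omega}\Delta_\Phi(w,v),$$
and call $v$ a *$\delta$-equilibrium* if $G_\Phi(v)\le\delta$. We assume throughout that

$$\operatorname{diam}\Omega\le1,\qquad \Delta_\Phi\text{ is 1-Lipschitz in each argument.}\tag{1.2}$$

This is only a choice of scale if $\Phi$ is Lipschitz in $w$ and satisfies the mixed Lipschitz condition (3.10) of [1]. Under (1.2) the function $G_\Phi$ is 1-Lipschitz, and an equilibrium exists by Kakutani's theorem.

Antipin [1] observed that the proximal process for (1.1) has to be controlled, and posed the problem of choosing a control that makes it converge. He constructed one under the inequality

$$\Phi(w,w)-\Phi(v^*,w)\ge\gamma|w-v^*|^\sigma\tag{1.3}$$

and its variants, for starting points in the neighborhood where it holds. This leaves a general question. For which classes of problems is there one control that leads quickly to an equilibrium of every member?

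Some restriction is necessary. General fixed-point problems require a number of calls exponential in $n$ [2], and general markets admit no polynomial price mechanism [3]. The approximate solutions in [2] all lie at the end of one hidden path, so it is not enough that each problem has few solutions.

Estimates polynomial in $n$ and in the logarithm of the accuracy are known for particular geometries. They cover convex minimization [4], monotone variational inequalities [5], the Minty condition [6], and contractions in the maximum norm [7] and in the $\ell_p$ norms [8]. For certain norms polynomial running time has now been obtained too [9, 10]. All these results start from a specified inequality which, like (1.3), tells the method where the solution can lie.

We show that no such inequality need be assumed. Call a class $\mathcal F$ of functions on the same set $\Omega\times\Omega$ *convex* if it contains every mixture (finite convex combination) of its members. For $0<\delta\le\rho\le1$, say that $\mathcal F$ has *multiplicity at most $k$ at the scale $(\rho,\delta)$* if

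$$\text{no }\Phi\in\mathcal F\text{ has }k+1\ \ \delta\text{-equilibria at mutual distances}\ge\rho.\tag{1.4}$$

Theorem 1 finds a $4\sqrt\rho$-equilibrium on any convex class satisfying (1.4) in $O(kn^2\ln(2/\delta))$ proximal steps. Hence a family of problems can be hard, in terms of calls, only if some mixture of its members has many separated approximate equilibria. Theorem 4 shows that, for deterministic methods, $n\ge31$ and small $\delta$, all three factors are necessary simultaneously.

There are two complements for convex classes with unique equilibria. If the class is closed, the neighborhood in which a member satisfies (1.3) can be reached without any global quantitative assumption (Theorem 2). If the gradients are Lipschitz and the equilibria depend in a uniformly Lipschitz way on linear perturbations, a feedback without memory suffices (Theorem 3).

A method knows $\Omega$ and $\mathcal F$, but not $\Phi$. We do not bound the computation between calls. A useful general bound on it cannot be expected, since a single problem is itself a convex class.

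## 2. CONVEX CLASSES OF EQUILIBRIUM PROBLEMS

In these examples $\Phi(w,v)=\langle F(v),w\rangle$, and the scaling (1.2) is left implicit. With $\pi$ denoting projection onto $\Omega$, we have

$$G_\Phi(v)\ge\langle F(v),v-\pi(v-F(v))\rangle\ge|v-\pi(v-F(v))|^2.\tag{2.1}$$

*1. Monotone and contracting mappings.* The strongly monotone Lipschitz mappings with given constants form a convex class. So do the mappings $F(v)=v-f(v)$, where $f:\Omega\to\Omega$ contracts a given norm with a given factor. In both cases $G_\Phi(w)\ge\gamma|w-v^*|^2$ with a common $\gamma>0$. Thus these two kinds of problem share the property used below.

*2. Populations.* Let $-F$ be the mean excess demand of consumers drawn from a given set of types, and let $\Omega$ be a convex compact set of prices on which their demands are uniformly Lipschitz and bounded. Mixing two economies amounts to merging their populations, so the class is convex. A uniqueness theorem valid for all populations of these types, in the uniform form (1.4), therefore yields a price mechanism with $O(n^2\ln(2/\delta))$ rounds. It does not matter how uniqueness was proved.

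*3. Games with a convex set of Jacobians.* Let $\Omega$ be a box, and let $\mathcal C$ be a convex compact set of matrices with positive principal minors. The $C^1$ mappings $F$ whose Jacobians lie in $\mathcal C$ form a convex class. By [11] and compactness,
$$\max_i d_i(Ad)_i\ge\gamma|d|^2\qquad(A\in\mathcal C)$$
for some $\gamma>0$. Since $F(w)-F(v^*)=A(w-v^*)$ with $A\in\mathcal C$, we obtain
$$G_\Phi(w)\ge\max_i\,(F_i(w)-F_i(v^*))(w_i-v_i^*)\ge\gamma|w-v^*|^2 .$$

Here (1.3) may fail even locally. For instance, let $A=I+3C$, where $C$ is the cyclic shift in $\mathbb R^3$. Its principal minors are positive, but $\langle Ad,d\rangle=-1$ for $d=(1,-1,0)$. It has two eigenvalues with real part $-1/2$, so an interior equilibrium with this Jacobian is unstable for $\dot v=-F(v)$.

## 3. THE CONTROLLED PROXIMAL METHOD

A proximal step from $v$ gives

$$P_\alpha v=\operatorname{argmin}\{0.5|w-v|^2+\alpha\Phi(w,v):w\in\Omega\}.\tag{3.1}$$

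In [1] the control shifts the second argument of $\Phi$. Here it selects the point $v$ itself, and it may use all earlier answers.

Put $g=(v-P_\alpha v)/\alpha$. The optimality condition for (3.1) is
$$\Phi(P_\alpha v,v)-\Phi(w,v)\le\langle g,v-w\rangle-\alpha|g|^2\qquad\forall w\in\Omega .$$
Adding $\Delta_\Phi(P_\alpha v,v)\le\alpha|g|$ gives

$$\Delta_\Phi(w,v)\le\langle g,v-w\rangle+\alpha(|g|-|g|^2)\le\langle g,v-w\rangle+\alpha/4.\tag{3.2}$$

For $\alpha=1$, the optimality condition at $w=v$ and (3.2) yield

$$|v-P_1v|^2\le\Delta_\Phi(P_1v,v)\le G_\Phi(v)\le2|v-P_1v|.\tag{3.3}$$

The first lemma shows that a convex class produces its own inequality of type (1.3). The point $v^*$ on the left is replaced by a mapping $\eta$, much as in Hanson's invexity [12]. What matters is that one mapping serves the whole class.

**Lemma 1.** *If $\mathcal K$ is a non-empty convex class and $G_\Psi(v)>\delta>0$ for all $\Psi\in\mathcal K$ and all $v$ in a closed set $C\subset\Omega$, then there is a continuous mapping $\eta:\Omega\to\Omega$ such that*
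$$\Psi(v,v)-\Psi(\eta(v),v)\ge\delta/2\qquad\forall\,\Psi\in\mathcal K,\ v\in C.$$

**Proof.** Fix $x\in C$. The function $\Delta_\Psi(w,x)$ is affine in $\Psi$, and is concave and continuous in $w$ on a convex compact set. The minimax theorem [13] gives
$$\max_w\inf_\Psi\Delta_\Psi(w,x)=\inf_\Psi G_\Psi(x)\ge\delta .$$
Let $w_x$ attain the maximum. Then $\Delta_\Psi(w_x,v)\ge\delta/2$ for all $\Psi\in\mathcal K$ whenever $|v-x|<\delta/2$.

Finitely many of these balls, together with $\Omega\setminus C$, cover $\Omega$. Assign an arbitrary point of $\Omega$ to the last set, and combine the assigned points by a partition of unity. Concavity in $w$ gives the assertion. □

The second lemma is a version of Rado's centerpoint theorem [14] in which the points move with the center. The idea of obtaining a balanced query from a fixed-point theorem is due to [7] and was developed in [8].

**Lemma 2.** *Let finitely many continuous mappings $\eta_i:\Omega\to\Omega$ carry positive weights with sum $W$. Then there is a point $v\in\Omega$ such that, for every $g\in\mathbb R^n$, the indices with $\langle g,v-\eta_i(v)\rangle\le0$ have weight at least $W/(n+1)$.*

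**Proof.** Call an index set $I$ large if its weight exceeds $nW/(n+1)$. Any $n+1$ large sets have a common index. By Helly's theorem the set
$$H(v)=\bigcap_{I\text{ large}}\operatorname{conv}\{\eta_i(v):i\in I\}$$
is non-empty. The mapping $H$ has convex values and a closed graph, so Kakutani's theorem gives $v\in H(v)$.

If the set $\{i:\langle g,v-\eta_i(v)\rangle>0\}$ were large, a convex combination of its inequalities would give $0>0$. □

We now define the process for a convex class $\mathcal F$ satisfying (1.4). Fix a $(\delta/2)$-net $X\subset\Omega$ with $|X|\le(5/\delta)^n$. The process maintains convex classes
$$\mathcal F=\mathcal F_0\supset\mathcal F_1\supset\cdots$$
containing $\Phi$. For a non-empty set $Z\subset X$ with mutual distances at least $\rho$, put
$$\mathcal F_j(Z)=\{\Psi\in\mathcal F_j:G_\Psi(z)\le\delta\ \ \forall z\in Z\}.$$
This class is convex, since $G_\Psi(z)$ is convex in $\Psi$.

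Call $Z$ *admissible* at iteration $j$ if $\mathcal F_j(Z)\ne\varnothing$, and give it the weight $(2k)^{|Z|}$. Admissible sets have at most $k$ points. At least one exists: take the point of $X$ nearest to an equilibrium of $\Phi$.

Let $Z$ be admissible and maximal under inclusion, and let $\operatorname{dist}(v,Z)\ge2\rho$. The point $x\in X$ nearest to $v$ is at distance at least $\rho$ from $Z$. By maximality, every $\Psi\in\mathcal F_j(Z)$ has $G_\Psi(x)>\delta$, and so $G_\Psi(v)>\delta/2$. Lemma 1 supplies a continuous $\eta_Z$ with

$$\Delta_\Psi(\eta_Z(v),v)\ge\delta/4\quad\text{if }\Psi\in\mathcal F_j(Z),\ \operatorname{dist}(v,Z)\ge2\rho.\tag{3.4}$$

Choose $v^j$ by applying Lemma 2 to the maximal admissible sets. Make two proximal steps:

$$\bar u^j=P_1v^j,\qquad g^j=(v^j-P_\alpha v^j)/\alpha,\qquad \alpha=\delta/2.\tag{3.5}$$

If $|v^j-\bar u^j|^2\le3\rho$, stop. Otherwise let $\mathcal F_{j+1}$ consist of those $\Psi\in\mathcal F_j$ for which

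$$\Delta_\Psi(\bar u^j,v^j)>3\rho,\qquad \Delta_\Psi(w,v^j)\le\langle g^j,v^j-w\rangle+\delta/8\quad\forall w\in\Omega.\tag{3.6}$$

These conditions are linear in $\Psi$, and $\Phi$ satisfies them by (3.2) and (3.3).

## 4. CONVERGENCE ON CLASSES OF BOUNDED MULTIPLICITY

**Theorem 1.** *If the class $\mathcal F$ is convex and satisfies (1.2) and (1.4), then for every $\Phi\in\mathcal F$ the process (3.5), (3.6) stops at a $4\sqrt\rho$-equilibrium after at most*
$$2k(n+1)\bigl(n\ln(5/\delta)+2\bigr)$$
*iterations.*

**Proof.** On stopping, (3.3) gives $G_\Phi(v^j)\le2\sqrt{3\rho}<4\sqrt\rho$. It remains to count the iterations.

Let $W_j$ be the total weight of the admissible sets. Then
$$2\le W_j\le W_0\le\sum_{i=1}^k\frac{|X|^i(2k)^i}{i!}\le|X|^ke^{2k}.$$

Every non-maximal admissible set is obtained by deleting one point from an admissible set $Z'$. Each $Z'$ gives at most $k$ such sets, and each of them has $1/(2k)$ of its weight. Hence the maximal sets carry weight at least $W_j/2$.

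Suppose that iteration $j$ does not stop and that a maximal set $Z$ is still admissible afterwards. Take $\Psi\in\mathcal F_{j+1}(Z)$. By (3.6), $G_\Psi(v^j)>3\rho$, whereas $G_\Psi\le\delta\le\rho$ on $Z$. Therefore $\operatorname{dist}(v^j,Z)>2\rho$. Now (3.4) and (3.6) give
$$\delta/4\le\Delta_\Psi(\eta_Z(v^j),v^j)\le\langle g^j,v^j-\eta_Z(v^j)\rangle+\delta/8,$$
so the scalar product is positive.

By the choice of $v^j$, at least a fraction $1/(n+1)$ of the weight of the maximal sets is therefore lost. No new admissible sets appear. Consequently
$$W_{j+1}\le\Bigl(1-\frac1{2(n+1)}\Bigr)W_j .$$
At most $2(n+1)\ln(W_0/2)$ iterations can pass without stopping. Including the last one, there are at most $2(n+1)\ln W_0$, which gives the stated bound. □

In particular, geometric convergence is available for every finite $\sigma\ge1$ under an error bound much weaker than the global form of (1.3).

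**Corollary.** *Let $0<\gamma\le1$ and $\sigma\ge1$. Suppose that every member of a convex class satisfies (1.2), has a set $\Omega^*_\Phi$ of at most $k$ equilibria, and obeys*
$$G_\Phi(w)\ge\gamma\operatorname{dist}(w,\Omega_\Phi^*)^\sigma\qquad\forall w\in\Omega.$$
*Then, for $0<\varepsilon\le1$, a point within $\varepsilon$ of an equilibrium is found in $O(k\sigma^2n^2\ln(2/(\gamma\varepsilon)))$ proximal steps.*

**Proof.** Take $4\sqrt\rho=\gamma\varepsilon^\sigma$ and $\delta=\gamma(\rho/3)^\sigma$. Every $\delta$-equilibrium lies within $\rho/3$ of $\Omega_\Phi^*$, so (1.4) holds. Apply Theorem 1 and then the error bound. □

## 5. CONVERGENCE UNDER A LOCAL INEQUALITY

We next require only exact uniqueness from the class. The quantitative assumption concerns just the problem being solved, and only near its solution:

$$\Delta_\Phi\bigl(\pi(w-A(w-v^*)),w\bigr)\ge\gamma|w-v^*|^\sigma\quad\text{for }w\in\Omega,\ |w-v^*|\le\varepsilon.\tag{5.1}$$

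Here $A$ is an unknown matrix with $\|A\|\le1$, while $0<\gamma,\varepsilon\le1$ and $\sigma\ge1$ are given. For $A=I$ this is (1.3).

Condition (5.1) also covers interior equilibria of $C^2$ problems at which the Jacobian $B$ of $\nabla_1\Phi(v,v)$ is non-singular. Indeed, for $A=cB$ with small $c>0$, Taylor's formula bounds the left side below by $0.5c|B(w-v^*)|^2$ near $v^*$.

**Theorem 2.** *Suppose that $\mathcal F$ is convex and satisfies (1.2), that the set $\{\Delta_\Psi:\Psi\in\mathcal F\}$ is closed under uniform convergence, and that every member has exactly one equilibrium. Then there is a controlled proximal process which, on every $\Phi\in\mathcal F$ satisfying (5.1), visits the $\varepsilon$-neighborhood of $v^*$ within*
$$O\bigl(\sigma n^3\ln(2/(\gamma\varepsilon))\bigr)$$
*steps. If it is known that $A=I$, the factor $n^3$ can be replaced by $n^2$.*

**Proof.** Identify $\Psi$ with $\Delta_\Psi$. The class is compact by the Arzelà–Ascoli theorem. The mapping from $\Psi$ to its equilibrium $v^*_\Psi$ has a closed graph and is therefore continuous. Hence there is $\delta>0$ such that
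$$G_\Psi(v)>\delta\quad\text{whenever }\Psi\in\mathcal F,\ |v-v^*_\Psi|\ge\varepsilon/4.$$
The number $\delta$ will determine the parameter $\alpha$, but will not enter the number of steps.

Put $h=\gamma(\varepsilon/4)^\sigma/4$. Let $z$ range over an $h$-net of $\Omega$, and $A'$ over an $h$-net of the unit ball of matrices. There are $N\le(3/h)^{n+n^2}$ pairs, or $N\le(3/h)^n$ if only $A'=I$ is needed. Define $\mathcal K(z,A')\subset\mathcal F$ by the linear conditions
$$\Delta_\Psi\bigl(\pi(w-A'(w-z)),w\bigr)\ge2h\qquad\forall w\in\Omega,\ |w-z|=\varepsilon/2 .$$

No member of this convex class has its equilibrium on the sphere $|w-z|=\varepsilon/2$. By continuity along segments, the equilibria of its members are either all inside the sphere or all outside it. Keep the pairs whose class is non-empty and has its equilibria inside.

Consider a pair within $h$ of $(v^*,A)$ in each component. On its sphere we have $\varepsilon/4\le|w-v^*|\le\varepsilon$, so the left side of (5.1) is at least $4h$. Replacing $(v^*,A)$ by $(z,A')$ changes it by at most $2h$. Thus $\Phi\in\mathcal K(z,A')$, and this pair is kept.

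For each kept pair, take $\eta$ from Lemma 1 with $C=\{v\in\Omega:|v-z|\ge3\varepsilon/4\}$. At each step choose $v$ by Lemma 2, giving equal weights to the remaining pairs. Compute $g$ with $\alpha=\delta$, and discard the pairs with $\langle g,v-\eta(v)\rangle\le0$.

Within $(n+1)\ln N+1$ steps no pair remains. By (3.2), the pair considered above can be discarded only when $|v-z|<3\varepsilon/4$. At that step $|v-v^*|<\varepsilon$. □

## 6. CONVERGENCE UNDER FEEDBACK WITHOUT MEMORY

For general markets, convergent adjustment rules of the usual local kind need essentially the whole Jacobian [15]. On a convex class with Lipschitz-stable solutions they need neither derivatives of $F$ nor memory.

Let $\Phi$ be differentiable in $w$, and put $F_\Phi(v)=\nabla_1\Phi(v,v)$. We use the normal mapping [16]
$$N_\Phi(x)=F_\Phi(\pi x)+x-\pi x,\qquad x\in\mathbb R^n .$$

**Theorem 3.** *Suppose that $\mathcal F$ is convex and all the $F_\Phi$ are $L$-Lipschitz. Suppose also that, for every $\Phi\in\mathcal F$ and $c\in\mathbb R^n$, the function $\Phi(w,v)-\langle c,w\rangle$ has a unique equilibrium, which is $(1/\gamma)$-Lipschitz in $c$. Then there is a feedback $u(x,y)$, not necessarily continuous, with $u(x,0)=0$, such that the process*
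$$x^{j+1}=x^j+u(x^j,N_\Phi(x^j))$$
*satisfies, for every $\Phi\in\mathcal F$ and every $x^0$,*
$$|\pi x^j-v^*|\le\gamma^{-1}(1-\mu^2/\Lambda^2)^{j/2}|N_\Phi(x^0)|,\qquad \Lambda=1+L,\quad\mu=\frac{\gamma}{\gamma+\Lambda}.$$

**Proof.** If $N_\Phi(x)=c$, then $v=\pi x$ is the equilibrium of the perturbed problem, and $x=v+c-F_\Phi(v)$. It follows that $|\pi x-v^*|\le|N_\Phi(x)|/\gamma$ and

$$\mu|x-x'|\le|N_\Phi(x)-N_\Phi(x')|\le\Lambda|x-x'|.\tag{6.1}$$

Fix $x$ and $y\ne0$ for which the convex set $\mathcal N=\{N_\Phi:N_\Phi(x)=y\}$ is non-empty. In all other cases put $u=0$. Let $B$ be the closed ball about $x$ of radius $t=\mu|y|/\Lambda^2$. We claim that some $x'\in B$ satisfies

$$\langle y,N(x')-y\rangle\le-\mu t|y|\qquad\forall N\in\mathcal N.\tag{6.2}$$

This is a finite-step counterpart of the separation argument in Clarke's inverse function theorem [17].

If the claim fails, compactness and a partition of unity give a continuous mapping $\widetilde N(x')=\sum_i\lambda_i(x')N_i(x')$, with $N_i\in\mathcal N$, which violates the inequality in (6.2) everywhere on $B$.

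At each boundary point, every value of the linear homotopy from $N_1$ to $\widetilde N$ is the value of a member of $\mathcal N$. By (6.1), it lies at distance at least $\mu t$ from $y$. The injective mapping $N_1$ has degree $\pm1$ at $y$. Hence $\widetilde N(B)$ contains the open ball of radius $\mu t$ about $y$, and by compactness the closed ball too. It thus contains $y-\mu ty/|y|$, a contradiction.

Put $u(x,y)=x'-x$. By (6.1) and (6.2),
$$|N(x')|^2\le|y|^2-2\mu t|y|+\Lambda^2t^2=(1-\mu^2/\Lambda^2)|y|^2 .$$
Iterating gives the estimate. □

## 7. EXACTNESS OF THE ESTIMATE

We now allow a call at $v$ to return the entire function $\Phi(\cdot,v)$. This determines the gradient and all proximal steps with second argument $v$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. If $n\ge31$, $k\ge1$, $\delta$ is sufficiently small in terms of $n$ and $k$, and $\rho=\delta^{1/7}$, then there is a convex class in $\mathbb R^n$ satisfying (1.2) and (1.4) on which every deterministic method needs, in the worst case, at least $ckn^2\ln(1/\delta)$ calls to find a $4\sqrt\rho$-equilibrium.*

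The proof has three parts. It uses resisting oracles as in [4] and a hidden path as in [2]. The additional difficulty is that the equilibria of *all mixtures* must be controlled.

Let $m=2\nu-1\ge13$ be the largest odd number with $2m+5\le n$. Write $[s]=\min\{1,\max\{0,s\}\}$. A bar denotes an average over a mixture, and $C_m$ denotes constants depending only on $m$.

### 1. Search on the moment curve

Let $P$ consist of $\nu^2$ points of the curve $(t,t^2,\dots,t^m)$ in the ball of radius $1/2$ about the origin. For $S\subset P$ with $|S|\ge\nu$, call $S'\subset S$ a *successor* of $S$ if
$$|S'|\ge\Bigl(1-\frac3{\nu-1}\Bigr)|S|.$$

We claim that every $y\in\mathbb R^m$ lies outside the convex hull of some successor. Only $y\in\operatorname{conv}S$ needs attention. By Gauss quadrature [18], such a $y$ is the moment vector of a probability measure with atoms $t_1<\dots<t_l$, where $l\le\nu$. No other probability measure on these atoms has the same moments.

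If $l<\nu$, the polynomial $\prod_i(t-t_i)^2$ shows that every representing measure is supported on these atoms. It suffices to delete $t_1$.

If $l=\nu$, some interval $[t_i,t_{i+1}]$ contains at most $|S|/(\nu-1)+2\le3|S|/(\nu-1)$ parameters of $S$. Delete them. The polynomial
$$(t-t_i)(t-t_{i+1})\prod_{j\ne i,i+1}(t-t_j)^2$$
is non-negative on the remaining parameters and has mean zero under every representing measure. Such a measure on $S'$ would be supported on the other atoms, which is impossible. The claim follows.

There are finitely many sets $S$, and the largest distance from $y$ to the convex hull of a successor is continuous, positive and coercive. It is therefore at least $3r$, for some $r\in(0,1]$ depending only on $m$. Starting from $P$, we can pass to a successor
$$q=\lfloor(\nu-1)(\ln\nu)/6\rfloor\ge1$$
times while retaining at least $\nu$ points.

For each chain $P\supset S_1\supset\dots\supset S_{q+1}=\{p\}$, with equalities allowed, define
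$$\varphi(y)=\max_{1\le i\le q+1}(r/2)^i\operatorname{dist}(y,\operatorname{conv}S_i),\qquad \mu=r(r/2)^{q+1},$$

$$f(y)=\operatorname{argmin}_{w}\{0.5|w-(1-\mu)y|^2+r\varphi(w)\}.\tag{7.1}$$

The mapping $f$ is a contraction with factor $1-\mu$. Its fixed point is $p$, because $r\varphi(w)\ge\mu|w-p|$ and $\varphi(p)=0$. It maps the ball $Y=\{|y|\le1/\mu\}$ into itself.

To answer the $i$-th query $y$, an adversary chooses a successor $S_i$ whose convex hull is at distance at least $3r$ from $(1-\mu)y$. Within $2r$ of that point, the later terms of $\varphi$ do not exceed the $i$-th, since the distances differ by at most $1$. The minimizer in (7.1) lies within $r$ of that point. Thus $f(y)$ is determined by $S_1,\dots,S_i$. The adversary can answer $q$ queries in this way, and none of them equals the final point $p$.

### 2. A class with one equilibrium

**Lemma 3.** *For all sufficiently large $M$ there are a convex compact set $\Xi\subset\mathbb R^{2m+1}$ of diameter at most $M$ and a finite family $\mathcal G$ of $M$-Lipschitz self-mappings of $\Xi$ with the following properties.*

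*(a) Every $g\in\operatorname{conv}\mathcal G$ has a fixed point $\xi_g$, and $|\xi-\xi_g|\le M|\xi-g(\xi)|$ on $\Xi$.*

*(b) An adversary can answer $Q=\lfloor c_1m^2\ln M\rfloor$ queries consistently with some $g\in\mathcal G$ whose fixed point is at distance at least $1/M$ from all of them. Here $c_1>0$ is an absolute constant.*

**Proof.** *The tree.* Put $K=\lfloor(m-3)\ln M/(48\ln\nu)\rfloor$. Let $T$ be the rooted tree whose vertices are the words of length at most $K$ in the alphabet $P$, with edges of length 4. Denote its metric by $d$ and the distance from the root by $D$. Let $\operatorname{cut}(t,a)$ be the point between the root and $t$ whose depth is nearest to $a$.

Choose vectors $E(u)$ in the unit ball of $\mathbb R^m$ for the vertices in turn, each at distance at least $\varrho$ from the linear span of any three or fewer earlier ones. A volume estimate permits
$$\varrho=C_m^{-1}\nu^{-6K/(m-3)}\ge C_m^{-1}M^{-1/8}.$$
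Any four of these vectors form a matrix whose singular values are at most 2 and have product at least $\varrho^4$. The least one is therefore at least $\varrho^4/8$.

Extend $E$ linearly to the edges. The barycentric coordinates of $t$ and $t'$ involve at most four vertices and differ at one of them by at least $\min\{1,d(t,t')\}/8$. Hence $E^{-1}$ has Lipschitz constant at most $L_R=C_mK\sqrt M$.

A finite metric tree is hyperconvex, so Lipschitz mappings into it extend with the same constant [19]. Let $R:\mathbb R^m\to T$ be such an extension of $E^{-1}$.

*The mappings.* Choose $r_0>0$ so that the closed balls of radius $2r_0$ about the points of $P$ are disjoint. Put $\kappa=\min\{1/8,\mu r_0/4\}$.

If $u$ is not a leaf and $|y-p|\le2r_0$ for some $p\in P$, let $\beta_u(y)$ be the point of the edge $(u,up)$ at distance $4[2-|y-p|/r_0]$ from $u$. Otherwise put $\beta_u(y)=u$.

A member of $\mathcal G$ is specified by $K$ mappings $f_1,\dots,f_K$ of the form (7.1). Their fixed points spell a leaf $\theta$. Put $f_{K+1}=f_K$, and let $1_u$ indicate that $u$ is a prefix of $\theta$.

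Suppose that $t$ lies on the edge from $u$ to its child $u'$, at distance $s$ from $u$, and that $u'$ has length $j$. Let $\tau(t,y)$ be the point at the fraction $[s-1]$ of the geodesic from $\beta_u(y)$ to $\beta_{u'}(y)$. Define
$$\lambda(t)=(1-[s])1_u+[s]1_{u'},\qquad f_t=(1-[s-2])f_j+[s-2]f_{j+1},$$
$$\Gamma(t,y,\ell)=\operatorname{cut}\Bigl(\tau(t,y),\,D(t)+\ell-1+\kappa\bigl(1-\tfrac{D(t)}{4K}\bigr)\Bigr).$$
These definitions agree at the vertices and are $C_m$-Lipschitz. On $\Xi=\{|x|\le1\}\times Y\times[0,1]$, put
$$g(x,y,\ell)=\bigl(E\Gamma(t,y,\ell),\ f_t(y),\ \lambda(t)\bigr),\qquad t=Rx.$$
Its Lipschitz constant is at most $C_mL_R\le M$. Its first component is the same for all members.

*Property (a).* Fix a mixture. Let $y_j$ and $y(t)$ be the fixed points of $\bar f_j$ and $\bar f_t$; the latter is $C_m$-Lipschitz in $t$. Put
$$\Gamma_0(t)=\Gamma(t,y(t),\bar\lambda(t)),\qquad \zeta(t)=\bar\lambda(t)-1+\kappa\bigl(1-\tfrac{D(t)}{4K}\bigr)\le\kappa .$$
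We show that $\Gamma_0$ has a fixed point $t^*$ with

$$d(t,t^*)\le C_mK\,d(t,\Gamma_0(t)).\tag{7.2}$$

Call a vertex $u$ *heavy* if $\bar1_u\ge1-2\kappa$. The heavy vertices form a path from the root to a vertex $u_*$, of length $j_*$ say. If $up$ is heavy and has length $j$, then $|\bar f_j(p)-p|\le4\kappa$. Thus $|y_j-p|\le r_0$ and $\beta_u(y_j)=up$.

Put $\tau_*=\beta_{u_*}(y_{j_*+1})$. Let $U$ be the heavy path together with the initial unit segments of all edges descending from heavy vertices.

Outside $U$ we have $\zeta<-\kappa$ and $D\ge1$, and so $d(t,\Gamma_0(t))\ge\kappa$. Since $\operatorname{diam}T\le8K$, (7.2) holds there for any $t^*$.

On $U$ we claim that

$$\Gamma_0(t)=\Gamma_*(t):=\operatorname{cut}(\tau_*,D(t)+\zeta(t)).\tag{7.3}$$

For $s\le1$ or $s\ge3$, the point $\tau(t,y(t))$ is either $\tau_*$ or a heavy vertex of depth at least $D(t)+1$. For $1<s<3$, the vertex $u'$ is heavy and has depth at least $D(t)+1$, and both $\tau(t,y(t))$ and $\tau_*$ lie in its subtree. Since $\zeta<1$, (7.3) follows in each case.

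Let $I$ be the segment from the root to $\tau_*$. Along $I$ the function $\zeta$ starts at $\kappa$ and decreases at rate at least $\kappa/(4K)$. Let $t^*$ be the last point of $I$ with $\zeta\ge0$. Then $t^*\in U$ and $\Gamma_*(t^*)=t^*$, and
$$d(t,\Gamma_*(t))\ge\frac{\kappa}{4K}\,d(t,t^*)\qquad(t\in I).$$
The mapping $\Gamma_*$ is 3-Lipschitz and takes its values in $I$. Applying the last inequality to the point of $I$ nearest to $t$ gives
$$d(t,t^*)\le(1+20K/\kappa)\,d(t,\Gamma_*(t))\qquad(t\in T).$$
This establishes (7.2). For an unmixed member, $t^*=\theta$.

The point $\xi_{\bar g}=(Et^*,y(t^*),\bar\lambda(t^*))$ is fixed by $\bar g$. If $|\xi-\bar g(\xi)|=e$, where $\xi=(x,y,\ell)$ and $t=Rx$, then
$$|y-y(t)|\le e/\mu,\qquad|\ell-\bar\lambda(t)|\le e,\qquad d(t,\Gamma(t,y,\ell))\le L_Re .$$
Together with (7.2), these give $|\xi-\xi_{\bar g}|\le C_mKL_Re\le Me$ for large $M$.

*Property (b).* The adversary plays $K$ games of part 1 and fixes $f_i$ once game $i$ has had $q$ moves. Consider a query with $Rx$ on the edge $(u,u')$, where $u'$ has length $j$. Let $i$ be the first unfinished game.

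If $j\ge i$, the adversary submits the $i$-th letter of $u'$ to game $i$. This ensures that it differs from the $i$-th letter of $\theta$. In either case $1_u$ and $1_{u'}$ are now determined, and $u'\ne\theta$. The adversary then obtains $f_j(y)$ and $f_{j+1}(y)$ from their games.

Each query uses at most three moves, so this works for $\lfloor Kq/3\rfloor$ queries. That number is at least $Q$ for a suitable absolute $c_1$. Every query has $d(Rx,\theta)\ge4$, and hence $|x-E\theta|\ge4/L_R\ge1/M$. □

### 3. A chain of problems

**Proof of Theorem 4.** First let $k\ge8$. Put
$$J=\lfloor k/8\rfloor,\qquad S=4J,\qquad N=JQ,$$
and take $M$ so large that $N\le M$. Below, $O^*(\cdot)$ conceals an absolute power of $M$.

*The problems.* The variable is
$$v=(s,h,a,\xi)\in[0,S]\times[0,1]\times[0,1]^2\times\Xi.$$
The coordinates $a_i$ and basis vectors $e_i$ of $\mathbb R^2$ are indexed modulo 2.

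An instance consists of mappings $g_1,\dots,g_J\in\mathcal G$ and numbers $c_1,\dots,c_J\in\{1/N,2/N,\dots,1\}$. Put $c_0=0$, $\chi_0=1$, and
$$\chi_i=[2-8N|a_i-c_i|],\qquad\psi_i=[1-M|\xi-\xi_{g_i}|].$$
Define $\ell,\hat a,g$ by the table below, for $i=1,\dots,J$. Interpolate linearly in $s$, and keep them independent of $s$ on $[0,1]$.

| $s$ | $\ell$ | $\hat a$ | $g$ |
|---|---|---|---|
| $4i-3$ | $\chi_{i-1}$ | $\chi_{i-1}(c_{i-1}e_{i-1}+\psi_ic_ie_i)$ | $g_i$ |
| $4i-2$ | $\chi_{i-1}\chi_i\psi_i$ | $\chi_{i-1}(c_{i-1}e_{i-1}+\psi_ic_ie_i)$ | $g_i$ |
| $4i-1$ | $\chi_{i-1}\chi_i\psi_i$ | $\chi_i(c_{i-1}e_{i-1}+c_ie_i)$ | $g_i$ |
| $4i$ | $\chi_i$ | $\chi_i(c_{i-1}e_{i-1}+c_ie_i)$ | $g_i$ |

Thus $c_i$ is disclosed to a method that presents $c_{i-1}$ and the fixed point of $g_i$. Set
$$\omega(s)=\frac12+\frac{s^2}{4S^2},\qquad b=\frac14-[1-s]+16N(1-\ell),$$
$$F(v)=\bigl(\omega(s)-h,\ b-h,\ a-\hat a,\ \xi-g(\xi)\bigr).$$
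Let $\mathcal F$ be the convex hull of the functions $\langle F(v),w\rangle$.

*Approximate equilibria of a mixture.* Suppose that $|v-\pi(v-\bar F(v))|\le\epsilon$, where $\epsilon$ is at most a sufficiently large absolute power of $1/M$. For each of the coordinates $s$ and $h$, one of the following holds:

- its component of $\bar F$ has modulus at most $\epsilon$;
- the component is positive, and the coordinate is within $\epsilon$ of its lower bound;
- the component is negative, and the coordinate is within $\epsilon$ of its upper bound.

The second alternative for $s$ would give $h<3/4$ and $\bar b\le-3/4+\epsilon$, which excludes all three alternatives for $h$. Hence $h\ge1/2-\epsilon$. It follows that $\bar b\le1+\epsilon$ and $\bar\ell\ge1-1/(16N)$. Moreover, either

$$|h-\omega(s)|\le\epsilon,\qquad|\bar b-\omega(s)|\le2\epsilon,\tag{7.4}$$

or $s\ge S-\epsilon$ and $h$ is within $\epsilon$ of $\bar b$ or of 1. In particular, $s>1$.

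Fix a unit interval with integer endpoints that contains $s$. Call $j\ge1$ *active* if $\chi_j$ occurs in $\hat a$ on this interval. For active $j$, the table shows that $\chi_j\ge\ell$ and that $\hat a_j$ equals $c_j$ times a number in $[\ell,1]$.

All instances with $\chi_j>0$ have the same $c_j$, and their weight exceeds $1/2$. This value $c_j^*$ is therefore determined by the mixture alone. Every instance satisfies $|\hat a_j-c_j^*|\le1-\ell$. Averaging gives
$$|a_j-c_j^*|\le\frac1{16N}+\epsilon\le\frac1{8N}.$$
So every active $\chi_j$ is exactly the indicator of $c_j=c_j^*$.

After this substitution, the average of $\hat a$ depends only on $(s,\xi)$. By Lemma 3(a), $\xi$ is within $M\epsilon$ of the fixed point $\xi(s)$ of $\bar g$, which is $M^2$-Lipschitz in $s$. Hence $(a,\xi)$ is within $O^*(\epsilon)$ of $(a(s),\xi(s))$, an $O^*(1)$-Lipschitz curve determined by the mixture and the interval.

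Also, $\bar\ell$ is within $O^*(\epsilon)$ of an affine function of $s$ determined by the same data:

- On $[4i-3,4i-2]$ and $[4i-1,4i]$, the curve is constant.
- On $[4i-2,4i-1]$, $\ell$ contains only active indicators and $\psi_i$, and $\xi(s)$ is constant.
- On $[4i,4i+1]$, $\ell$ is an active indicator.

Thus (7.4) says that a fixed quadratic polynomial with leading coefficient $1/(4S^2)$ is $O^*(\epsilon)$ at $s$. Then $s$ is within $O^*(\sqrt\epsilon)$ of the real part of one of its roots. Counting also the two possibilities at $s=S$, all the points under consideration lie in
$$2(S-1)+2=8J\le k$$
balls of radius $O^*(\sqrt\epsilon)$.

For an unmixed instance the active indicators equal 1. On $[4i-3,4i]$ we also have $\psi_i\ge1-O^*(\epsilon)$, and $a$ is within $O^*(\epsilon)$ of $c_{i-1}e_{i-1}+c_ie_i$. On every interval, therefore, $\ell\ge1-O^*(\epsilon)$ and $b<1/3$. This excludes (7.4). Consequently $s\ge S-\epsilon$ and $\chi_J=1$.

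*The adversary.* It plays $J$ games of Lemma 3(b), passing $\xi$ to the at most two games that occur at the queried $s$. It fixes $g_i$ after $Q$ moves in game $i$; until then $\psi_i=0$ wherever it occurs.

The number $c_i$ is fixed once $g_1,\dots,g_i$ are all fixed. Until then the adversary answers with $\chi_i=0$. This is consistent for fewer than $N$ queries, because each query excludes at most one value of $c_i$.

An unfixed $c_i$ enters $\hat a$ only with a coefficient $\chi_i$, $\chi_{i+1}$ or $\chi_{i-1}\psi_i$, and all of these vanish. Hence the answers are well defined. Count the method's output as one more query. If there are fewer than $JQ/2$ queries in all, some consistent instance has $\chi_J=0$ at the output.

*Scaling.* Rescale the domain and the functions by absolute powers of $M$ to obtain (1.2). By (2.1), there is an absolute constant $C$ such that:

- for $\delta\le M^{-C}$, the $\delta$-equilibria of each mixture lie in $k$ balls of radius $M^C\delta^{1/4}$;
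- finding an $M^{-C}$-equilibrium takes at least $JQ/2-1$ calls.

For $k<8$, both statements hold with $J=1$ for the simpler mappings $F(\xi)=\xi-g(\xi)$, directly by Lemma 3.

Finally, define $M$ by $\delta=M^{-21C}$, so that $\rho=M^{-3C}$. For small $\delta$ the balls have diameter less than $\rho$, which gives (1.4). Also $4\sqrt\rho\le M^{-C}$. Since $J\ge k/16$ and $m\ge n/3$, we have
$$JQ/2-1\ge ckn^2\ln(1/\delta).\qquad\square$$

Whether randomization can improve the order in Theorem 1 is not decided here.
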